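# Long-Run Validity of Recourse Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recourse explanations can undo themselves: after applicants have followed them and the model has been refitted, the same applicants may be rejected again. They then receive new advice, and the model is refitted once more. König et al. (2025) left open whether this process converges and where it leads. We answer both questions for logistic regression and, more generally, for models with concave log-odds. If costs are quadratic and the share of qualified applicants exceeds the decision threshold, then counterfactual explanations with a small safety margin *settle*: total effort is finite, and almost every applicant is eventually accepted for good. This holds for every structural causal model, with or without confounding, and needs no bound on the strength of the feedback. Both conditions are sharp. Below the threshold, no recourse method settles once old data fade. For every norm that does not come from an inner product, in dimension at least three, effort can grow exponentially. When recourse acts only on effects, the groups for which it settles are those that the optimal causes-only classifier would have accepted at the start.

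## 1 Introduction

A person who is refused a loan by an automated system usually wants to know what to change. Recourse methods answer with the cheapest change that the current model would reward. The current model, however, is rarely the one that judges the next application.

König et al. (2025) showed that recourse itself can cause the update that invalidates it. Suppose a lender predicts repayment from income and from several indicators of account activity. Income is a cause of creditworthiness, while the indicators merely reflect it. If rejected applicants polish the indicators, a refitted model trusts them less and may reject these applicants a second time.

That analysis stops after one refit. The applicants, though, can ask for advice again, and their response triggers another refit. Whether such repeated recourse reaches a stable equilibrium, and whether that equilibrium is desirable, is posed as an open problem by König et al. (2025, Section 7). For an applicant, it decides whether an invalid recommendation is a setback of bounded size or the first of an endless series.

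The usual convergence theorems for retraining assume that the data react only weakly to the model. Recourse does not fit this assumption. Applicants move all the way to the decision boundary, and the flatter the model, the farther they move.

**Contributions.** In Section 4, we extend the retraining model of König et al. to arbitrarily many rounds. In Section 5, we prove that the long-run outcome is governed by the base rate of qualified applicants. Above the decision threshold, recourse with quadratic costs settles, with explicit bounds that do not involve the causal model or the mixing weights. Below it, no method settles once old data fade (Theorem 1). We then identify the limiting decisions with those of a classifier that ignores all actionable features (Theorem 4). In Section 6, we show that inner-product norms are the only norms with this guarantee (Theorem 7). In particular, sparse $\ell_1$ explanations can cycle forever under ordinary logistic regression.

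## 2 Related Work

**Recourse under retraining:** Counterfactual explanations (CE; Wachter et al., 2017) and causal recourse (CR; Karimi et al., 2021) aim at acceptance, while improvement-focused causal recourse (ICR; König et al., 2023) aims at the true label. König et al. (2025) give conditions for validity after one refit, all of which exclude interventions on effects. Several rounds have been simulated by Altmeyer et al. (2023), Fonseca et al. (2023) and Liu et al. (2025), who observe drifting models or rising standards. Liu et al. also analyze the direction of a single update. The closest convergence theorem is due to Avasarala et al. (2026). They treat linear regression with quadratic costs and fresh applicants in each round, and require the strength of the response to lie below a contraction threshold. We follow the same applicants over time and need no such bound.

**Performativity:** Retraining converges when feedback is weak (Perdomo et al., 2020), including for populations that carry a state (Brown et al., 2022). Beyond that regime, stable points are hard to compute in general (Anagnostides et al., 2026). Positive results for strong feedback concern mixtures of models (Farina and Perdomo, 2026), or affine retraining maps with suitable regularization or normalization (Hardt, 2026). Our results concern the iterates of unmodified retraining, and the labels may respond in any way.

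**Projection methods:** The inequality in Lemma 9 is the basis of the relaxation method (Motzkin and Schoenberg, 1954) and is akin to the perceptron bound (Novikoff, 1962). Those arguments need a point that all constraints accept. Here no such point is given, since the applicants' own moves create the constraints. We replace it with the moving centroid of the qualified, and control that centroid using a variant of the zonoid regions of Koshevoy and Mosler (1997). Altmeyer et al. (2023) use attraction to the target-class mean as a heuristic. Section 6 combines the extremal norm of Rota and Strang (1960) with a characterization of inner-product spaces by Kakutani (1939) and James (1947). Phelps (1957) gives a related characterization through a single nearest-point map.

## 3 Preliminaries

An applicant has a label $L\in\{0,1\}$, where $L=1$ means qualified, and features $X=(W,Z)$. Recourse can change $Z\in\mathbb R^d$ but not $W$. We call the applicants with a given value of $W$ a *group*. Nobody changes group, so we fix one and condition everything on it. If all features are actionable, there is just one group.

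Applicants are the points of a probability space, which may be a finite sample. We write $|\cdot|$ for the Euclidean norm, $\operatorname{Var}(Z)=\mathbb E|Z-\mathbb EZ|^2$, and $\operatorname{logit}x=\log\frac{x}{1-x}$.

**Recourse methods.** A predictor $h$ accepts $z$ if $h(z)\ge t_c$, where $t_c\in(0,1)$. Recourse aims at a level $s\in[t_c,1)$, which gives the safety margin $\varepsilon=\operatorname{logit}s-\operatorname{logit}t_c$. For a positive definite matrix $C$, *quadratic recourse* moves each applicant $z$ to
$$
\operatorname*{argmin}_{z'}\;(z'-z)^\top C(z'-z)\quad\text{s.t.}\quad h(z')\ge s .
$$
Nobody moves if the constraint is infeasible. We choose coordinates in which $C$ is the identity.

For $s=t_c$, this is CE with the type of cost used in the experiments of König et al. (2025). It is also CR whenever actions displace the features through a fixed linear map, as additive interventions in a linear causal model do. For $s>t_c$, narrowly accepted applicants restore their margin too. Proposition 3 drops this convention.

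**Causal model.** We assume nothing about how labels respond to actions. The labels in different rounds are arbitrary $\{0,1\}$-valued random variables. This covers every structural causal model, hidden confounders, persistent or resampled noise, and actions that help, harm or do nothing.

## 4 Performativity of Repeated Recourse

In round $k=0,1,\dots$, the applicants have features $Z_k$ and labels $L_k$, with joint law $P_k$. The model authority fits a predictor $h_k$, and recourse against $h_k$ produces $Z_{k+1}$. We assume $V:=\operatorname{Var}(Z_0)<\infty$.

**Retraining.** The authority keeps an archive $H_k$. The initial archive $H_0$ is any law of labeled records with a finite first moment. The archive is updated for $k\ge1$, and the training distribution is formed for $k\ge0$, by
$$
H_k=\beta_kH_{k-1}+(1-\beta_k)P_k,\qquad P^m_k=\alpha_kH_k+(1-\alpha_k)P_k, \tag{1}
$$
with arbitrary weights $\alpha_k,\beta_k\in[0,1]$.

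Taking $\beta_k=1$, with the initially rejected people as applicants, gives the mixture of König et al. (2025, Eq. 1). Other choices give training on current data only, on all past rounds, or with exponential forgetting. We say that *old data fade* if $\alpha_k\to0$ or $\sum_k(1-\beta_k)=\infty$.

The *base rates* are $p_k=P_k(L=1)$ and $p_k^m=P^m_k(L=1)$. We assume that both labels have positive probability under $H_0$ and under each $P_k$.

**Assumption 1 (Learner).** There is $\Lambda\in(0,\infty)$ such that in every round

1. $\operatorname{logit}h_k$ is concave and $\Lambda$-Lipschitz;
2. the mean of $h_k$ under $P^m_k$ is $p^m_k$;
3. under $P_k^m$, the log-loss of $h_k$ is at most that of the constant prediction $p_k^m$.

Logistic regression, fitted within the group with a free intercept and penalty $\frac\lambda2|w|^2$, satisfies Assumption 1 on any data. Part 2 is the first-order condition for the intercept. Comparing with the constant model gives part 3 and $\Lambda=\sqrt{2\log 2/\lambda}$. The model need not be well specified, and $\lambda>0$ may be arbitrarily small.

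Performative validity asks that a recommendation survive the next refit. We study its long-run counterpart.

**Definition 1 (Settling).** The *total effort* and an applicant's *number of rejections* are
$$
\mathcal E=\sum_{k\ge0}\mathbb E|Z_{k+1}-Z_k|,\qquad N=\#\{k:h_k(Z_k)<t_c\}.
$$
Recourse *settles* if $\mathcal E<\infty$ and $N<\infty$ almost surely.

Each invalidated recommendation causes a rejection, so $N$ also bounds the number of invalidations.

## 5 The Base Rate Decides Whether Recourse Settles

Let $c_0=\mathbb E_{H_0}[Z\mid L=1]$ be the centroid of the qualified records in the initial archive.

**Theorem 1 (Threshold for long-run validity).** *Let Assumption 1 hold, and let the labels and mixing weights be arbitrary.*

**(a)** *Suppose that $p^m_k\ge p>s$ and $p_k\ge q>0$ in all rounds. Put*
$$
r=\frac{\operatorname{logit}p-\operatorname{logit}s}{\Lambda},\qquad \sigma^2=|c_0-\mathbb EZ_0|^2+\frac V{q^2}.
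$$
*Then quadratic recourse satisfies*
$$
\mathcal E\le\frac{2\sigma^2}{r}\Big(1+\frac\sigma r\Big)^3,\qquad \varepsilon\,\mathbb EN\le\Lambda\,\mathcal E .
$$
*Consequently, it settles whenever $\liminf p_k^m>s>t_c$ and $\liminf p_k>0$.*

**(b)** *If old data fade and $\liminf p_k^m<t_c$, then no recourse method settles, whatever its cost function.*

*Proof (sketch).* Under Assumption 1, the qualified training records have average log-odds at least $\operatorname{logit}p$. So in each round, either the current qualified applicants or the archived ones lie deep in the target region, on average. In the first case, moving to that region shrinks the applicants' variance, which never increases. In the second case, applicants move toward the qualified centroid of the archive. That centroid can wander forever, because the labels are arbitrary. We therefore track its distance to a set containing the qualified centroids of *all possible labelings* of the current applicants. Updating the archive cannot increase this distance, and any increase caused by recourse is paid for by lost variance. For (b), finite effort makes the training features resemble the current ones, so the mean prediction for current applicants approaches the base rate. The full proof is in Appendix A. ∎

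Part (a) permits both sources of one-step invalidity found by König et al.: the recommendations may depend on effects and may intervene on them. **Above the threshold, no causal mechanism can make quadratic recourse with a margin fail forever.**

### 5.1 Stable equilibria and partial participation

If the labels stop changing, the model converges as well.

**Corollary 2 (Convergence to a stable equilibrium).** *In the setting of Theorem 1(a), let the learner be logistic regression with a fixed penalty $\lambda>0$. Suppose that $\alpha_k$ converges, that $\sup_kp_k^m<1$, and that $L_k$ converges almost surely, as it does when actions never harm. Then the features, training distributions and model parameters converge. The limiting model is optimal for the limiting training distribution, accepts almost every applicant, and asks almost no one to move.*

When actions only game the model, participation can be arbitrary, and the guarantee holds for each individual.

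**Proposition 3 (Individual guarantee under gaming).** *Let Assumption 1 hold, with $L_k=L$ for all $k$, $H_0=P_0$ and $\alpha_k=1$. In each round, let an arbitrary subset of applicants follow quadratic recourse while the rest stay put. Suppose $p=P(L=1)>s$. Define $r$ as above and $V^+=\operatorname{Var}(Z_0\mid L=1)$. Then every applicant satisfies*
$$
\sum_{k\ge0}|Z_{k+1}-Z_k|\le\frac1{2r}\Big(|Z_0-c_0|+\frac{V^+}{2r}\Big)^2 .
$$

Applicants may thus delay, give up, or act only when rejected. Permanent historical records can be included as applicants who never act.

### 5.2 In the long run, actionable features stop mattering

We now ask what the process achieves. The answer is sharpest when the model is refitted on current data. We do not need Assumption 1.3 here, so the result also covers one logistic regression with shared slopes and an intercept for each group.

**Theorem 4 (Actionable features decide only finitely many cases).** *Let $\alpha_k=0$, and let Assumptions 1.1 and 1.2 hold with affine log-odds. Let $a_k$ be the acceptance rate in round $k$. For arbitrary labels, quadratic recourse satisfies*
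$$
\sum_{k\ge0}\Big[\,8\varepsilon\,(p_k-s)_+\,(1-a_k)+16\,(t_c-p_k)_+^2\,a_k\Big]\le\Lambda^2V .
$$

The first term counts rejections above the threshold, and the second counts acceptances below it. The order $\Lambda^2V$ cannot be improved (Appendix B.3).

**Corollary 5 (The causal classifier determines the outcome).** *Let $W$ be the causes of the target and $Z$ its effects, so that $L_k=L$. Let $H_0=P_0$, and write $h_C=P(L=1\mid W)$.*

1. *Let Assumption 1 hold and let old data fade. If $h_C>t_c$, quadratic recourse settles for every $s\in(t_c,h_C)$. If $h_C<t_c$, no method settles.*
2. *In the setting of Theorem 4, let $s>t_c$ and $h_C\notin[t_c,s]$. Then almost every applicant receives the decision $\mathbf 1[h_C\ge t_c]$ in all but finitely many rounds.*

**In the lending example, the decisions end up being those that income alone would have produced.** All effort spent on the indicators merely removes their influence.

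On a finite feature space, the unrestricted Bayes classifier has the same limit, for a simpler reason.

**Proposition 6 (Bayes-optimal retraining).** *Let $Z$ range over a finite set, and let $L_k=L$, $H_0=P_0$, $\alpha_k=1$ and $\sum_k(1-\beta_k)=\infty$. Let $h_k(z)=P_k^m(L=1\mid Z=z)$, with value $0$ off the support. Suppose that accepted applicants stay put and rejected ones move to an accepted profile whenever one exists. Then after finitely many rounds, every applicant always receives the decision $\mathbf 1[P(L=1)\ge t_c]$.*

## 6 Recourse May Never Settle if the Cost Is Not Quadratic

The cost function is usually chosen to reflect effort or to obtain sparse advice. It also decides whether Theorem 1(a) holds. In this section, recourse minimizes $\|z'-z\|$ for a general norm. An inner-product norm gives quadratic recourse.

**Theorem 7 (Only inner-product norms guarantee settling).** *Let $d\ge3$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$ that is not induced by an inner product. For all $t_c\le s<p<1$ and $\Lambda>0$, there is a population with fixed labels and base rate $p$, and a sequence of predictors with affine log-odds, such that:*

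1. *each $h_k$ is Bayes-optimal for $P_k$ and satisfies Assumption 1 with $\alpha_k=0$;*
2. *the cheapest recourse is unique in every round;*
3. *a fixed positive fraction of applicants is rejected in every round, and their effort per round grows exponentially.*

*Proof (sketch).* Nearest-point maps onto generic hyperplanes are linear projections. If all their products were bounded, they would be contractions for a common norm. The Kakutani–James theorem would make that norm Euclidean, and this would make $\|\cdot\|$ Euclidean too. So the products are unbounded. A compactness argument gives exponential growth that survives small perturbations, and a population with two profiles realizes it. See Appendix B. ∎

The construction chooses among several optimal predictors. For sparse explanations, recourse can fail to settle even when the fit is unique.

**Example 1 (Sparse explanations cycle).** Let $s=t_c=\frac12$ and $d=3$, and let all three features be effects. Nine tenths of the applicants have profile $0$, and $80\%$ of them are qualified. The rest have profile $(a,b,b)$, and $2\%$ of them are qualified. The base rate is $0.722$. The authority refits a ridge-penalized logistic regression on current data. For suitable $a>b>0$, the $\ell_1$-cheapest explanation sends the second set of applicants to $(-a,b,b)$. After the refit they are rejected and sent back to $(a,b,b)$. This repeats forever (Appendix B.2).

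Neither concavity nor the bound on slopes can be dropped from Theorem 1(a) either (Appendix B.3).

## 7 Discussion and Future Work

Validity after one refit depends on the causal graph and on the form of the structural equations. In the long run, the causal model matters for quadratic recourse only through base rates. This also clarifies what ICR contributes. If everyone rejected by a Bayes-optimal model follows individualized ICR with confidence above $t_c$, the base rate rises above $t_c$. ICR can therefore carry a group across the threshold of Theorem 1, which gaming cannot do.

Our results have limits. We follow a fixed population, and, as in König et al. (2025), labels are available for all training records. We do not resolve the case where the base rate equals the threshold. If the archive never fades, our condition is sufficient but need not be necessary. For non-concave models on continuous features, any guarantee would have to use further properties of the training algorithm.

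**Practical Insight.** Before recommending changes to non-causal features, an authority should consult its causes-only model. If that model accepts a group, repeated recourse leads to an acceptance that could have been granted at once. If it rejects the group, no finite effort on such features can secure lasting acceptance for all its members, and the advice should target causes.

## A Proofs of Section 5

Throughout, we write
$$
f_k=\operatorname{logit}h_k-\operatorname{logit}s,\qquad \delta_k=|Z_{k+1}-Z_k|,\qquad e_k=\mathbb E\delta_k,\qquad \Delta_k=\operatorname{Var}(Z_k)-\operatorname{Var}(Z_{k+1}).
$$
Quadratic recourse is the Euclidean projection $\Pi_k$ onto the closed convex set $K_k=\{f_k\ge0\}$. If $K_k$ is empty, $\Pi_k$ is the identity. An applicant is rejected exactly when $f_k(Z_k)<-\varepsilon$. We write $\mathcal W_1$ for the Wasserstein-1 distance.

### A.1 Three lemmas

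**Lemma 8.** *Under Assumption 1, $\mathbb E_{P_k^m}[\operatorname{logit}h_k(Z)\mid L=1]\ge\operatorname{logit}p_k^m$.*

*Proof.* Write $h=h_k(Z)$ and $\bar p=p_k^m$, and take expectations under $P_k^m$. The log-loss equals $-\log(1-h)-L\operatorname{logit}h$, so Assumption 1.3 reads
$$
\mathbb E[-\log(1-h)]-\mathbb E[L\operatorname{logit}h]\le-\log(1-\bar p)-\bar p\operatorname{logit}\bar p .
$$
By Jensen's inequality and Assumption 1.2, the first expectation is at least $-\log(1-\bar p)$. Hence $\mathbb E[L\operatorname{logit}h]\ge\bar p\operatorname{logit}\bar p$. Divide by $\bar p$. ∎

**Lemma 9.** *Let $c\in K_k$, $z\in\mathbb R^d$ and $\delta=|\Pi_kz-z|$. Then*
$$
|z-c|^2-|\Pi_kz-c|^2\ge2\delta f_k(c)/\Lambda .
$$

*Proof.* Assume $\delta>0$, and put $u=(\Pi_kz-z)/\delta$. The projection satisfies $u\cdot(y-\Pi_kz)\ge0$ for all $y\in K_k$. By the Lipschitz bound, $y=c-uf_k(c)/\Lambda$ lies in $K_k$, so $u\cdot(c-\Pi_kz)\ge f_k(c)/\Lambda$. The left side of the claim equals $\delta^2+2\delta\,u\cdot(c-\Pi_kz)$. ∎

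For a bounded weight $\xi\ge0$ on applicants with $\mathbb E\xi=1$, let $\operatorname{Var}_\xi(Z)=\mathbb E\big[\xi\,|Z-\mathbb E[\xi Z]|^2\big]$.

**Lemma 10.** *Under quadratic recourse,*
$$
\Delta_k\ge\frac2\Lambda\,e_k\,\mathbb E[f_k(Z_k)_+], \tag{2}
$$
$$
\operatorname{Var}_\xi(Z_k)-\operatorname{Var}_\xi(Z_{k+1})\le\|\xi\|_\infty^2\,\Delta_k. \tag{3}
$$
*In particular, $\Delta_k\ge0$ and $\sum_k\Delta_k\le V$.*

*Proof.* Let primes denote an independent second applicant, and put
$$
T=|Z_k-Z_k'|^2-|\Pi_kZ_k-\Pi_kZ_k'|^2 .
$$
Projections onto convex sets are nonexpansive, so $T\ge0$. We have $\Delta_k=\frac12\mathbb ET$, and the left side of (3) is $\frac12\mathbb E[\xi\xi'T]$. This gives (3).

On the event $\{Z_k\notin K_k,\ Z_k'\in K_k\}$, Lemma 9 gives $T\ge2\delta_kf_k(Z_k')/\Lambda$. The disjoint event with the roles exchanged contributes equally. Independence now gives (2). ∎

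### A.2 Proof of Theorem 1(a)

Put $\gamma=\Lambda r$, $\mu_k=\mathbb E[Z_k\mid L_k=1]$ and $c_k=\mathbb E_{H_k}[Z\mid L=1]$. By (1), $c_{k+1}$ lies on the segment from $c_k$ to $\mu_{k+1}$.

**Step 1 (Two kinds of rounds).** By Lemma 8, $\mathbb E_{P_k^m}[f_k\mid L=1]\ge\gamma$. This mean is a convex combination of the corresponding means under $P_k$ and $H_k$.

Call $k$ an *applicant round* if $\mathbb E[f_k(Z_k)\mid L_k=1]\ge\gamma$. In such a round $\mathbb E[f_k(Z_k)_+]\ge q\gamma$, so (2) gives $\Delta_k\ge2qr\,e_k$. Therefore
$$
\sum_{\text{applicant rounds}}e_k\le\frac V{2qr}. \tag{4}
$$
Call the other rounds *archive rounds*. In those, $\mathbb E_{H_k}[f_k\mid L=1]\ge\gamma$, and concavity gives
$$
f_k(c_k)\ge\gamma. \tag{5}
$$

**Step 2 (A set that does not depend on the labels).** Let $\tau=r/(r+2\sigma)$, and define
$$
\Xi=\{\xi:\ \tau\le\xi\le1/q,\ \mathbb E\xi=1\},\qquad
B_k=\{\mathbb E[\xi Z_k]+b:\ \xi\in\Xi,\ |b|\le r/2\}.
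$$
The set $B_k$ is convex and contains $\mathbb EZ_k$. It also contains $\mu_k$. Indeed, $\xi=\tau+(1-\tau)L_k/p_k$ belongs to $\Xi$, and by the Cauchy–Schwarz inequality and Lemma 10,
$$
|\mu_k-\mathbb E[\xi Z_k]|=\tau|\mu_k-\mathbb EZ_k|\le\tau\sqrt{\operatorname{Var}(Z_k)/p_k}\le\tau\sigma\le r/2 .
$$

Let $D_k=\operatorname{dist}(c_k,B_k)$, so that $D_0\le|c_0-\mathbb EZ_0|$. The distance to $B_{k+1}$ is a convex function that vanishes at $\mu_{k+1}$. Hence
$$
D_{k+1}\le\operatorname{dist}(c_k,B_{k+1}). \tag{6}
$$

**Step 3 (Archive rounds).** Fix $\xi\in\Xi$ and $|b|\le r/2$, and put $c=c_k-b$. By (5), $f_k(c)\ge\gamma/2$. Lemma 9 and $\xi\ge\tau$ give
$$
\mathbb E\big[\xi|Z_{k+1}-c|^2\big]\le\mathbb E\big[\xi|Z_k-c|^2\big]-r\tau e_k .
$$
Substitute $\mathbb E[\xi|Z-c|^2]=|\mathbb E[\xi Z]-c|^2+\operatorname{Var}_\xi(Z)$ on both sides and apply (3):
$$
|\mathbb E[\xi Z_{k+1}]+b-c_k|^2\le|\mathbb E[\xi Z_k]+b-c_k|^2+\Delta_k/q^2-r\tau e_k .
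$$
Taking the infimum over $\xi$ and $b$, and using (6), we obtain
$$
D_{k+1}^2\le D_k^2+\Delta_k/q^2-r\tau e_k. \tag{7}
$$

**Step 4 (Applicant rounds).** For $\xi\in\Xi$, we have $|\mathbb E[\xi Z_{k+1}]-\mathbb E[\xi Z_k]|\le e_k/q$. By (6), $D_{k+1}\le D_k+e_k/q$. Fix a horizon $n$, and let $R=\max_{k\le n}D_k$. For $k<n$,
$$
D_{k+1}^2\le D_k^2+2Re_k/q. \tag{8}
$$

**Step 5 (Summation).** Sum (7) over archive rounds and (8) over applicant rounds. By (4) and $\sum_k\Delta_k\le V$, every $j\le n$ satisfies
$$
D_j^2+r\tau\sum_{\text{archive rounds }k<j}e_k\;\le\; D_0^2+\frac V{q^2}+\frac{RV}{q^2r}\;\le\;\sigma^2+\frac{R\sigma^2}r .
$$
Choosing $j$ with $D_j=R$ gives $R^2\le\sigma^2+R\sigma^2/r$, and thus $R\le\sigma+\sigma^2/r$. With $x=\sigma/r$, the right side is therefore at most $\sigma^2(1+x)^2$. Now take $j=n\to\infty$, use $1/\tau=1+2x$, and add (4):
$$
\mathcal E\le\frac{\sigma^2}r\Big[(1+x)^2(1+2x)+\tfrac12\Big]\le\frac{2\sigma^2}r(1+x)^3 .
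$$

By Step 1, $K_k$ is never empty. A rejected applicant therefore moves by at least $\varepsilon/\Lambda$, which gives $\varepsilon\,\mathbb EN\le\Lambda\mathcal E$. For the last claim, restart the argument at a round after which the bounds on both base rates hold. The finitely many earlier rounds have finite effort and preserve finite moments. ∎

### A.3 Proof of Theorem 1(b)

Suppose some method settles. Since $\mathcal E<\infty$, the features $Z_k$ converge in $L^1$ to some $Z_\infty$. Let $x_k$ and $y_k$ be the $\mathcal W_1$-distances from the law of $Z_\infty$ to the feature marginals of $P_k$ and $H_k$. Then $x_k\to0$, and convexity of $\mathcal W_1$ gives
$$
y_k\le\beta_ky_{k-1}+(1-\beta_k)x_k. \tag{9}
$$
So $y_k$ is bounded, and $y_k\to0$ if $\sum_k(1-\beta_k)=\infty$. Under either form of fading, the feature marginal of $P_k^m$ therefore converges in $\mathcal W_1$ to the law of $Z_\infty$.

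Each $h_k$ is $(\Lambda/4)$-Lipschitz, so Assumption 1.2 gives $p_k^m-\mathbb Eh_k(Z_k)\to0$. Since $N<\infty$ almost surely, Fatou's lemma gives $\liminf\mathbb Eh_k(Z_k)\ge t_c$. Hence $\liminf p_k^m\ge t_c$, a contradiction. ∎

### A.4 Proof of Corollary 2

By Theorem 1(a), $Z_k\to Z_\infty$ almost surely and in $L^1$. The labels converge too, so $P_k$ converges in $\mathcal W_1$.

Inequality (9) now holds for the joint laws. If $\sum_k(1-\beta_k)=\infty$, it shows that $H_k$ has the same limit as $P_k$. Otherwise, $\mathcal W_1(H_k,H_{k-1})\le(1-\beta_k)\mathcal W_1(P_k,H_{k-1})$ is summable, and $H_k$ again converges. Thus $P_k^m$ converges in $\mathcal W_1$ to a law $P_\infty^m$ with base rate in $(0,1)$.

The logistic loss is continuous and grows at most linearly in $z$. So the training objectives converge pointwise in the parameters. They are convex, and their limit is strictly convex and coercive. Hence their minimizers converge to its unique minimizer, whose score we call $f_\infty$. Passing to the limit in $f_k(Z_{k+1})\ge0$ gives $f_\infty(Z_\infty)\ge0$ almost surely. ∎

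### A.5 Proof of Proposition 3

Define $\mu_k$ and $c_k$ as in A.2. Here $P_k^m=H_k$ has base rate $p$, so (5) holds in every round. By Lemma 9, each applicant satisfies
$$
|Z_{k+1}-c_k|^2\le|Z_k-c_k|^2-2r\delta_k, \tag{10}
$$
whether or not they act.

Let $\mathbb E^+$ denote expectation given $L=1$, and put $U_k=\mathbb E^+|Z_k-c_k|^2$. The point $c_{k+1}$ is at least as close to the mean $\mu_{k+1}$ as $c_k$ is. Hence
$$
U_{k+1}\le\mathbb E^+|Z_{k+1}-c_k|^2\le U_k-2r\,\mathbb E^+\delta_k .
$$
Since $U_0=V^+$, we get $\sum_k\mathbb E^+\delta_k\le V^+/(2r)$. Next,
$$
|c_{k+1}-c_k|+|\mu_{k+1}-c_{k+1}|=|\mu_{k+1}-c_k|\le\mathbb E^+\delta_k+|\mu_k-c_k| .
$$
Let $S_k=\sum_{j\ge k}|c_{j+1}-c_j|$. Telescoping the last display, with $c_0=\mu_0$, gives $S_0\le V^+/(2r)$.

Fix an applicant, and put $\rho_k=|Z_k-c_k|+S_k$. The triangle inequality gives $\rho_{k+1}\le|Z_{k+1}-c_k|+S_k$. By (10), $\rho_k^2-\rho_{k+1}^2\ge2r\delta_k$. Summing gives $2r\sum_k\delta_k\le\rho_0^2$. ∎

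### A.6 Proofs of Theorem 4 and Corollary 5

At most one of the two terms in Theorem 4 is nonzero in each round. By Lemma 10, it suffices to bound each by $\Lambda^2\Delta_k$. We use that the inverse of $\operatorname{logit}$ is $\frac14$-Lipschitz.

Let $p_k>s$. Then $\mathbb E[f_k(Z_k)_+]\ge4(p_k-s)$. In particular, $K_k$ is nonempty, so $e_k\ge\varepsilon(1-a_k)/\Lambda$. By (2), $\Lambda^2\Delta_k\ge8\varepsilon(p_k-s)(1-a_k)$.

Let $p_k<t_c$. If the slope $w$ of $f_k$ is zero, then $h_k\equiv p_k$ and $a_k=0$. Otherwise, take a rejected applicant with score $F<-\varepsilon$ and an accepted one with score $F'\ge-\varepsilon$. Projection changes only the component along $w$. So the quantity $T$ from Lemma 10 satisfies
$$
T=\frac{(F'-F)^2-(F'_+)^2}{|w|^2}\ge\frac{(\min\{F',0\}-F)^2}{\Lambda^2}\ge\frac{(-\varepsilon-F)^2}{\Lambda^2}\ge\frac{16\,(t_c-h_k(Z_k))^2}{\Lambda^2}.
$$
Counting both orders of the pair and using Jensen's inequality,
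$$
\Lambda^2\Delta_k\ge16a_k\,\mathbb E\big[(t_c-h_k(Z_k))_+^2\big]\ge16a_k(t_c-p_k)^2 .
$$
This proves Theorem 4.

In Corollary 5, $p_k=p_k^m=h_C$ in all rounds. Part 1 follows from Theorem 1. For part 2, Theorem 4 shows that the expected number of rounds with a different decision is finite. ∎

### A.7 Proof of Proposition 6

Let $A_k$ be the set of accepted profiles, and let $p=P(L=1)$. If $A_k\ne\emptyset$, then $P_{k+1}$ is supported on $A_k$. No other profile receives new data, so $A_{k+1}\subseteq A_k$.

Suppose $A_k$ is never empty. It is then eventually constant, after which everyone is accepted and nobody moves. The archive converges to the final population, so every profile in that population has a qualified share of at least $t_c$. Hence $p\ge t_c$, and the claim holds.

Otherwise, let $k$ be the first round with $A_k=\emptyset$. Since $H_k$ has base rate $p$, we have $p<t_c$. Moreover, every profile in the support of $P_k$ has a qualified share below $t_c$ under $P_k$. For $k=0$, this follows from $H_0=P_0$. For $k\ge1$, it holds because the profile was accepted under $H_{k-1}$ and is rejected after mixing in $P_k$. Nobody moves from now on, so later updates only add further copies of $P_k$. Everyone therefore stays rejected. ∎

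## B Proofs of Section 6

### B.1 Proof of Theorem 7

We use the following classical result.

**Theorem (Kakutani, 1939; James, 1947).** *Consider a real normed space of finite dimension at least three. If every hyperplane through the origin is the range of a linear projection of norm one, then the norm is induced by an inner product.*

Let $\|\cdot\|_*$ be the dual norm. Let $\mathcal U$ be the set of $u$ with $\|u\|_*=1$ at which $\|\cdot\|_*$ is differentiable. Norms are homogeneous and differentiable almost everywhere, so $\mathcal U$ is dense in the dual unit sphere. For $u\in\mathcal U$, the gradient $v(u)$ is the unique vector with $\|v(u)\|=u\cdot v(u)=1$. Define
$$
Q_u^\eta x=x-(1-\eta)(u\cdot x)\,v(u),\qquad Q_u=Q_u^0 .
$$
Then $Q_u$ is a projection onto $u^\perp$. Let $\mathcal S$ be the set of all finite products of the $Q_u$, including the identity.

**Step 1 ($\mathcal S$ is unbounded).** Suppose it is bounded. Then $\nu(x)=\sup_{A\in\mathcal S}\|Ax\|$ is a norm, and $\nu(Q_ux)\le\nu(x)$ for all $u\in\mathcal U$. For any dual unit vector $u$, choose $u_n\in\mathcal U$ with $u_n\to u$ and $v(u_n)$ convergent. The limit of $Q_{u_n}$ is a projection onto $u^\perp$ of $\nu$-norm one.

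By the Kakutani–James theorem, $\nu(x)^2=x^\top\Gamma x$ for a positive definite matrix $\Gamma$. Projections of norm one in an inner-product space are orthogonal. Hence $\Gamma v(u)$ is parallel to $u$, and
$$
v(u)=\frac{\Gamma^{-1}u}{u^\top\Gamma^{-1}u}\qquad(u\in\mathcal U).
$$
By homogeneity, the functions $\log\|u\|_*$ and $\frac12\log(u^\top\Gamma^{-1}u)$ have the same gradient almost everywhere. Both are locally Lipschitz on the connected set $\mathbb R^d\setminus\{0\}$, so they differ by a constant. Thus $\|\cdot\|_*$, and with it $\|\cdot\|$, is induced by an inner product. This contradicts the hypothesis.

**Step 2 (Every nonzero orbit is unbounded).** The vectors $x$ with $\sup_{A\in\mathcal S}\|Ax\|<\infty$ form a subspace $M$ that is invariant under $\mathcal S$. By Step 1, $M\ne\mathbb R^d$. Choose a dual unit vector $u$ that vanishes on $M$.

Suppose $M$ contains some $x\ne0$. By density, there are $u_n\in\mathcal U$ with $u_n\to u$ and $u_n\cdot x\ne0$. Then $v(u_n)=(x-Q_{u_n}x)/(u_n\cdot x)$ lies in $M$. Hence $1=(u_n-u)\cdot v(u_n)\to0$, which is impossible. So $M=\{0\}$.

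**Step 3 (Growth is exponential and robust).** For each $x_0$ with $\|x_0\|=1$, Step 2 gives $u_0,\dots,u_{\ell-1}\in\mathcal U$ such that the iterates $x_{j+1}=Q_{u_j}x_j$ reach $\|x_\ell\|>2$. After deleting steps that do nothing, $u_j\cdot x_j\ne0$ for all $j$. These strict inequalities persist when $x_0$ is perturbed slightly and each $Q_{u_j}$ is replaced by $Q^\eta_{u_j}$ with small $\eta$.

By compactness of the unit sphere and homogeneity, there are $\eta_0,\zeta>0$ and an integer $m$ with the following property. For every $\eta\in[0,\eta_0]$ and $x_0\ne0$, some sequence of at most $m$ maps $Q_{u_j}^\eta$ at least doubles the norm of $x_0$, and $|u_j\cdot x_j|\ge\zeta\|x_0\|$ along the way. Concatenating such sequences from any $z_0\ne0$ gives $u_k\in\mathcal U$ with
$$
z_{k+1}=Q_{u_k}^\eta z_k,\qquad |u_k\cdot z_k|\ge\zeta\,2^{\lfloor k/m\rfloor}\|z_0\|. \tag{11}
$$

**Step 4 (The population).** Choose $q_0\in(p,1)$ and $q_1\in(0,t_c)$, and put
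$$
g=\operatorname{logit}q_0-\operatorname{logit}s,\qquad G=\operatorname{logit}q_0-\operatorname{logit}q_1,\qquad \eta=g/G\in(0,1). \tag{12}
$$
Take $q_1$ so small that $\eta\le\eta_0$. Place applicants with qualified share $q_0$ at the origin and applicants with qualified share $q_1$ at $z_0$. Choose their proportions so that the base rate is $p$. With $u_k$ and $z_k$ from (11), let
$$
f_k(y)=g-G\,\frac{u_k\cdot y}{u_k\cdot z_k}.
$$
Then $h_k(0)=q_0$ and $h_k(z_k)=q_1$. If the two profiles in round $k$ are $0$ and $z_k$, then $h_k$ is Bayes-optimal, which implies Assumptions 1.2 and 1.3. By (11), all slopes are at most $\Lambda$ once $\|z_0\|$ is large enough.

The applicants at the origin stay put. Those at $z_k$ are rejected and need a displacement $y$ with $(u_k\cdot y)/(u_k\cdot z_k)\le-(1-\eta)$. Every such $y$ has $\|y\|\ge(1-\eta)|u_k\cdot z_k|$. Equality holds only for $y=-(1-\eta)(u_k\cdot z_k)v(u_k)$. So they move to $z_{k+1}$, which completes the induction. By (11), their effort grows exponentially. ∎

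### B.2 Details of Example 1

Let the second profile be $z$, with $|z|=R$. The ridge penalty forces the slope to be parallel to $z$. The fitted log-odds are therefore
$$
f(y)=g_R-G_R\,\frac{z\cdot y}{R^2},
$$
and the penalty is $\lambda G_R^2/(2R^2)$. In particular, $g_R$ and $G_R$ depend on $z$ only through $R$. As $R\to\infty$, the penalty vanishes and $(g_R,G_R)$ tends to the exact fit $(\log4,\log196)$. Since $\log4/\log196<\frac13$, we can fix $R$ with $G_R>0$ and $\eta=g_R/G_R\in(0,\frac13)$.

Choose $a,b>0$ with
$$
a^2=\tfrac12(1-\eta)R^2,\qquad b^2=\tfrac14(1+\eta)R^2 .
$$
Then $z=(a,b,b)$ has norm $R$, and $a>b$. The acceptance region is $\{y:z\cdot y\le\eta R^2\}$, which contains $0$ but not $z$. Since $a>b$, the unique $\ell_1$-cheapest recourse changes only the first coordinate. Its new value solves $ay_1+2b^2=\eta R^2$, so $y_1=-a$. The new profile again has norm $R$, and by symmetry the next round reverses the move.

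### B.3 The remaining assumptions and the order of the bound

We use the two-profile population of Step 4, with $g$ and $G$ as in (12), and with quadratic costs. The predictors below are all Bayes-optimal.

*Unbounded slopes.* Let $d=1$ and $f_k(y)=g-Gy/z_k$. Then $z_{k+1}=(g/G)z_k\ne0$, so the applicants at $z_k$ are rejected forever.

*Non-concave scores.* Let $d=1$, $z_0\ge2G/\Lambda$, and
$$
f_k(y)=\min\big\{g,\ g-G+\Lambda(y-z_k)_++\tfrac\Lambda2(z_k-y)_+\big\}.
$$
This score is $\Lambda$-Lipschitz, and $z_{k+1}=z_k+(G-g)/\Lambda$. The applicants at $z_k$ are again rejected forever.

*The order $\Lambda^2V$.* Let $d\ge2$. While $|z_k|\ge G/\Lambda$, choose $w$ with $|w|=\Lambda$ and $w\cdot z_k=-G$, and put $f_k(y)=g+w\cdot y$. Then $z_{k+1}=z_k+(G-g)w/\Lambda^2$, so
$$
|z_{k+1}|^2=|z_k|^2-(G^2-g^2)/\Lambda^2 .
$$
A fixed fraction of applicants is thus rejected at least $\Lambda^2|z_0|^2/G^2-1$ times, while $V\le|z_0|^2/4$. For fixed qualification rates and margin, this matches Theorem 4 up to a constant factor.
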